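# Implicit Payment Computation with Integer Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Babaioff, Kleinberg and Slivkins proved that one call to a cycle-monotone allocation rule is enough to build a truthful-in-expectation mechanism that almost always agrees with the rule. Their transformation calls the rule on rescaled bids. We ask what happens when bids are integers and the rule is defined only on integers.

For an additive agent with $d\ge2$ items and values in $\{0,\dots,m\}$, we show that the number of calls needed is $m^{(d-1)/2}$, up to a factor $O(\log m)$. This holds for every constant error probability in $(0,1/2)$. With no error the answer is $\Theta(m^{d-1})$. For polynomially bounded payments we determine the whole tradeoff between calls and error, up to the same factor.

We also characterize the compact type spaces on which boundedly many calls yield payments for every implementable randomized rule: they are the subsets of lines and the sets connected by paths of finite length. Finally, we show that on a two-parameter integer domain, truthful-in-expectation implementation can require exponentially more communication than computing the outcome.

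## 1. Introduction

A mechanism designer who has an implementable allocation rule still has to find the payments. Babaioff, Kleinberg and Slivkins [2015] (henceforth BKS) showed that this costs almost nothing if truthfulness in expectation is enough. Their transformation occasionally multiplies a bid by a random factor in $[0,1]$, calls the rule once, and reads off both the outcome and the payments. It applies to every multi-parameter domain whose types are non-negative and closed under such rescaling.

Money, however, comes in whole units, and an algorithm that takes integer bids promises nothing about other inputs. This looks like a technicality. With one parameter per agent it is one, because a monotone rule stays monotone when its input is rounded down. With two parameters, rounding can destroy cycle-monotonicity. So we ask:

> How many calls to the allocation rule does truthfulness cost when bids are integers?

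The cost turns out to be polynomial in the largest bid, and hence exponential in the length of a bid. It grows as the grid of bids becomes finer, although it is a single call on the continuum.

### 1.1 Integer bids

We consider additive valuations over $d$ items, with each value in $\{0,\dots,m\}$. A transformation has black-box access to a deterministic implementable rule. It must be truthful in expectation, and on every bid vector it must return the rule's outcome with probability at least $1-\varepsilon$. It may choose its calls adaptively, return outcomes that the rule never proposes, and charge payments of either sign.

**Our contributions.** The table gives the number of calls for one agent and fixed $d\ge2$.

| Values | Error $\varepsilon$ | Calls | Source |
|---|---|---|---|
| real | any $\varepsilon>0$ | $1$ | BKS |
| real | $0$ | at most $2$ | known; see Section 2 |
| integer | constant in $(0,\frac12)$ | $m^{(d-1)/2}$, up to $O(\log m)$ | this paper |
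| integer | $0$ | $\Theta(m^{d-1})$ | this paper |

If payments are bounded by a polynomial in $m$, then for every $\varepsilon$ bounded away from $1/2$ the answer is
$$\min\{m,\sqrt{m/\varepsilon}\}^{\,d-1},$$
up to a factor $O(\log m)$. The transformation attaining these bounds is individually rational in every realization and pays no rebates. The dependence on $d$ is exponential even when all values are $0$ or $1$.

### 1.2 Other contributions

**General type spaces.** Suppose that the rule may be randomized and that its outcome distribution must be kept exactly. On a compact type space $T\subset\mathbb R^d$, either two calls suffice or no bounded number does. Two calls suffice exactly when $T$ lies on a line or any two of its points are joined in $T$ by a path of finite length. In particular, three non-collinear types already rule out every bounded number of calls.

**Communication.** Dobzinski and Ron [2021] proved that truthful-in-expectation implementation has polynomial communication overhead on single-parameter domains and on convex domains. We show that the overhead can be exponential on a two-dimensional grid.

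### 1.3 Map of the paper

Sections 2 and 3 cover related work and definitions. Section 4 proves the lower bounds, and Section 5 gives the matching transformation. General type spaces are treated in Section 6 and communication in Section 7. Section 8 lists open questions.

## 2. Related work

**Payments from few calls.** Archer et al. [2004] estimate the payment integral by evaluating the rule at one random point. BKS merge this evaluation with the allocation itself. They also record Segal's observation that two calls suffice, without error, for any number of agents. Wilkens and Sivan [2012] characterize single-call reductions for single-parameter and maximal-in-distributional-range rules, and prove optimal tradeoffs between error and payment size. Their lower bounds concern the quality of one call, whereas ours concern the number of calls. In the Bayesian setting, Dughmi et al. [2017] obtain rescalability by enlarging the type space, since their reduction calls the algorithm only on surrogate types.

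**Black-box lower bounds.** Strong lower bounds are known for making an arbitrary algorithm truthful while preserving its objective [Chawla et al. 2012; arXiv:2612.35189]. There the difficulty is that the given algorithm is not implementable. Our rules are implementable, and only their prices are missing.

**Geometry of type spaces.** Payments on a discrete domain need not be unique; see Chung and Olszewski [2007] and Heydenreich et al. [2009]. Lundy and Fu [2020] and Hart and Nisan [2026] study whether and how a mechanism extends to a larger domain. For one agent an extension always exists. Our results imply that it can be expensive to evaluate from the allocation rule alone.

**Communication.** Dobzinski and Ron [2021] and Rubinstein et al. [2021] give exponential separations between computing an outcome and implementing it with deterministic payments. Rubinstein and Zhao [2021] give one for Bayesian incentive-compatible protocols. Section 7 borrows the three-player use of disjointness from the first of these papers, and the use of pairs of types to fix price differences from the second.

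**Techniques.** Our lower bound uses the polynomial method [Nisan and Szegedy 1994], applied to expectations as in Kaniewski et al. [2015]. Our transformation mixes in a second allocation rule to create slack in the incentive constraints, as in Nissim et al. [2012]. It glues local potentials by taking maxima, a device that goes back to Richberg [1968].

## 3. Preliminaries

**Domain.** There are $n$ agents and $d$ items. An agent of type $t\in T\subset\mathbb R^d$ values the bundle $x\in\{0,1\}^d$ at $t\cdot x$. Utilities are quasi-linear and agents are risk-neutral. An outcome assigns disjoint bundles to the agents. In Sections 4 and 5 the type space is the grid $G=\{0,\dots,m\}^d$.

**Truthfulness.** Fix an agent and the bids of the others. Let $a(t)\in[0,1]^d$ and $p(t)$ be her expected bundle and expected payment when she bids $t$, and put $u(t)=t\cdot a(t)-p(t)$. The mechanism is *truthful* (in expectation) if and only if
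$$u(t')\ge u(t)+a(t)\cdot(t'-t)\qquad\text{for all }t,t'\in T. \tag{1}$$
A function $u$ satisfying (1) is a *potential* for $a$. A rule is *implementable* if it has a potential for every agent and all bids of the others. This is equivalent to cycle-monotonicity [Rochet 1987].

On the grid, (1) gives
$$a_j(t)\le u(t+e_j)-u(t)\le a_j(t+e_j). \tag{2}$$
In particular, $a_j$ is non-decreasing in $t_j$.

The *axis path* from $x$ to $y$ moves in unit steps and corrects the coordinates in order, one *leg* per coordinate. Summing over its steps $t\to t'$, define
$$I_a(x,y)=\sum a(t)\cdot(t'-t),\qquad \Delta_a(x,y)=\sum\big(a(t')-a(t)\big)\cdot(t'-t).$$
The second sum telescopes on each leg. So (1) implies
$$0\le u(y)-u(x)-I_a(x,y)\le\Delta_a(x,y)\le d. \tag{3}$$

**Definition 3.1.** A *$(k,\varepsilon)$-transformation* is a randomized procedure that receives a bid vector $b\in G^n$, makes at most $k$ adaptive calls to a deterministic rule $\mathcal A$ defined on $G^n$, and returns an outcome and integrable payments. For every implementable $\mathcal A$, the resulting mechanism must be truthful, and for every $b$ it must return $\mathcal A(b)$ with probability at least $1-\varepsilon$.

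As in BKS, the bound $k$ applies to every run. If only the expected number of calls were counted, one could read the whole rule with tiny probability and scale up the payments.

## 4. The lower bound for integer bids

We prove the lower bounds for one agent. They extend to any $n$ by considering rules that ignore the other agents.

**Theorem 4.1.** *Fix $d\ge2$ and $\varepsilon_0<1/2$. There is $c>0$ such that for all $m\ge2$ and $0\le\varepsilon\le\varepsilon_0$, every $(k,\varepsilon)$-transformation satisfies the following.*

*(a) $k\ge c\,m^{(d-1)/2}/\log m$.*

*(b) If its payments never exceed $B\ge1$ in absolute value, then $k\ge c\,\min\{m,\sqrt{m/\varepsilon}\}^{d-1}/\log(mB)$.*

*(c) If $\varepsilon=0$, then $k\ge(m+1)^{d-1}$.*

Here is the idea. Take the rule that allocates item 1 whenever it is valued at $1$ or more. Any price in $[0,1]$ implements it. Changing the rule at one exceptional type can force the price to be $0$, and changing it at another can force the price to be $1$.

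The transformation could try to use the forced price only near the exception, and keep other types away by handing out the remaining items. But allocation probabilities are bounded, so the potential has little curvature on average, and a typical exception affects a whole box of side about $\sqrt m$. Bids in that box must then find the exception among about $m^{(d-1)/2}$ candidates. The proof has to exclude two ways around this: concentrating the curvature near the exception, and using very large payments.

### 4.1 The hard rules

Let $D=d-1$ and $Z=\{0,\dots,m\}^D$. Write a type as $(s,z)$, where $s$ is the value of item 1 and the coordinates of $z\in Z$ are indexed by $2,\dots,d$. For $S\subseteq Z$ define two rules, neither of which ever allocates items $2,\dots,d$:

- $\mathcal A^+_S$ allocates item 1 if $s\ge1$, or if $s=0$ and $z\in S$.
- $\mathcal A^-_S$ allocates item 1 if $s\ge2$, or if $s=1$ and $z\notin S$.

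They are implemented by the prices $0$ and $1$ respectively, and they coincide when $S=\emptyset$. A call to either can be answered with one membership query to $S$.

Fix a transformation and a sign. Let $a^S$ and $u^S$ be the expected bundle and utility of the transformed mechanism, and put
$$g^S(z)=u^S(1,z)-u^S(0,z)\in[0,1].$$
We abbreviate the superscript $\{z\}$ to $z$, and write $g_\pm$ when the sign matters. The error bound and (2) give
$$g_+^{S}(z)\ge1-\varepsilon\ \text{ and }\ g_-^{S}(z)\le\varepsilon\quad\text{for }z\in S,\qquad\quad 0\le a_j^S\le\varepsilon\quad\text{for }j\ge2. \tag{4}$$

### 4.2 The effect of one exception

Let $F(S)$ be the expected output of a procedure that makes at most $k$ membership queries to a subset $S$ of a finite set. For each random seed the procedure is a decision tree of depth at most $k$. Hence $F$ is a polynomial of degree at most $k$ in the indicator vector of $S$. Define
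$$\operatorname{Inf}(F)=\sum_z|F(\{z\})-F(\emptyset)|.$$

**Lemma 4.2.** *Suppose that $|F(S)|\le1$ for all $S$. Then:*

*(a) $\operatorname{Inf}(F)\le4k^2$.*

*(b) If the output never exceeds $H\ge2$ in absolute value, then $\operatorname{Inf}(F)\le90\,k\lceil\log_2H\rceil$.*

The lemma is proved in the Appendix. Until the end of Section 4.3, $O(\cdot)$ hides constants that depend only on $d$.

Call $F$ a *bounded statistic* if it satisfies two conditions:

- $|F(S)|=O(1)$ for all $S$.
- $F(S)$ is a fixed linear combination of the numbers $a_j^S(t)$, and the absolute values of the coefficients sum to $O(m)$.

Such an $F$ is the expected output of a $k$-query procedure with outputs of size $O(m)$. The procedure samples one term with probability proportional to the absolute value of its coefficient, and runs the transformation at that bid. By Lemma 4.2(b),
$$\operatorname{Inf}(F)=O(k\log m)\qquad\text{for every bounded statistic }F. \tag{5}$$
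This holds however large the payments are.

### 4.3 Proof of Theorem 4.1

**Part (c).** When $\varepsilon=0$, (2) and (4) show that $u^S(s,z)$ does not depend on $z$. So $g^S_+\equiv1$ and $g^S_-\equiv0$ for every nonempty $S$. If $k<|Z|$, the degree bound gives $\sum_S(-1)^{|S|}g^S_\pm(z)=0$. This forces $g_+^\emptyset\equiv1$ and $g_-^\emptyset\equiv0$. But these are the same function, a contradiction.

**Parts (a) and (b).** Let $\rho=\sqrt m$ for (a), and $\rho=\min\{m,\sqrt{m/\varepsilon}\}$ for (b). In both cases $\sqrt m\le\rho\le m$ and $\varepsilon\rho^2\le m$.

Let $J$ be a large integer, to be chosen in terms of $d$ and $\varepsilon_0$. Since $\varepsilon<1/2$ we have $k\ge1$, which settles the case $m<J^2$ if $c$ is small. For $m\ge J^2$, put
$$r=\lfloor\rho/J\rfloor\ge\frac{\rho}{2J},\qquad R=r\Big\lfloor\frac{m}{Jr}\Big\rfloor,\qquad L=JR\in[m/2,\,m].$$

Draw $z$ uniformly from $Z_0=\{0,\dots,L-1\}^D$. Round its coordinates down to multiples of $r$ to get $q=q(z)$, and to multiples of $R$ to get $w=w(z)$. Since $r$ divides $R$, the point $q$ determines $w$.

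The box of side $r$ containing $z$ has corners $y_\sigma=q+r\sigma$, for $\sigma\in\{0,1\}^D$. Let $\theta_\sigma$ be the multilinear interpolation weights, so that $\sum_\sigma\theta_\sigma y_\sigma=z$. For either sign, we will show that $g^z(z)$ is close on average to
$$\bar g(z)=\sum_\sigma\theta_\sigma\,g^\emptyset(y_\sigma),$$
which does not depend on the sign.

*Step 1: interpolation is accurate in most boxes.* Define the curvature of a box by
$$\kappa^S(q)=r\sum_{s\in\{0,1\}}\ \sum_{j\ge2}\ \sum_{\sigma:\,\sigma_j=0}\big[a_j^S(s,y_\sigma+re_j)-a_j^S(s,y_\sigma)\big].$$
Every bracket is non-negative. By (1), for $s\in\{0,1\}$,
$$0\le\sum_\sigma\theta_\sigma u^S(s,y_\sigma)-u^S(s,z)\le\sum_\sigma\theta_\sigma\sum_{j\ge2}a_j^S(s,y_\sigma)\,(y_\sigma-z)_j.$$
For each $j$, pair the corners that differ only in coordinate $j$. With $\tau=(z_j-q_j)/r$, a pair contributes $r\tau(1-\tau)(\theta_\sigma+\theta_{\sigma+e_j})$ times the corresponding bracket. Therefore
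$$\Big|g^S(z)-\sum_\sigma\theta_\sigma g^S(y_\sigma)\Big|\le\kappa^S(q). \tag{6}$$

For fixed $S$, each bracket telescopes when summed over the $L/r$ values of $q_j$, and by (4) the sum is at most $\varepsilon$. Hence
$$\mathbb E_z\,\kappa^S(q(z))=O(\varepsilon r^2/L)=O(J^{-2})\qquad\text{for every fixed }S. \tag{7}$$

*Step 2: curvature cannot concentrate at the exception.* We need a version of (7) in which $S=\{z\}$ moves with $z$. Let $M=(L/r)^D$ be the number of boxes. For signs $\chi_q\in\{-1,1\}$, put
$$F_\chi(S)=\frac1M\sum_q\chi_q\,\kappa^S(q).$$
Since $\kappa^S\ge0$, (7) shows that $F_\chi$ is a bounded statistic. So (5) gives
$$\sum_{z\in Z_0}\chi_{q(z)}\big(F_\chi(\{z\})-F_\chi(\emptyset)\big)\le O(k\log m).$$
Average this inequality over independent uniform signs. The left side becomes
$$\frac1M\sum_{z\in Z_0}\big(\kappa^z(q(z))-\kappa^\emptyset(q(z))\big).$$
Since $|Z_0|=Mr^D$, combining this with (7) for $S=\emptyset$ gives
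$$\mathbb E_z\,\kappa^z(q(z))=O\Big(\frac1{J^2}+\frac{k\log m}{r^D}\Big). \tag{8}$$

*Step 3: the exception barely affects the corners.* Fix $\sigma$ and let $y=y_\sigma$. We compare $y$ with the more distant point $w$. Put
$$I^S=I_{a^S}\big((1,w),(1,y)\big)-I_{a^S}\big((0,w),(0,y)\big),\qquad \Delta^S=\sum_{s\in\{0,1\}}\Delta_{a^S}\big((s,w),(s,y)\big).$$
By (3),
$$|g^S(y)-g^S(w)-I^S|\le\Delta^S\le2d.$$
In particular $|I^S|\le2d+1$. So for each fixed $q$, both $I^S$ and $\Delta^S$ are bounded statistics. Applying the last display to $S=\{z\}$ and to $S=\emptyset$ gives
$$|g^z(y)-g^\emptyset(y)|\le|g^z(w)-g^\emptyset(w)|+|I^z-I^\emptyset|+|\Delta^z-\Delta^\emptyset|+2\Delta^\emptyset. \tag{9}$$

We bound the expectation of each term on the right.

- Given $w$, the point $z$ is uniform on $R^D$ points. So the first term has expectation at most $\Gamma/R^D$, where $\Gamma$ is the maximum of $\operatorname{Inf}(S\mapsto g^S(w))$ over all $w$ and both signs.
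- Given $q$, the point $z$ is uniform on $r^D$ points. By (5), the next two terms have expectation $O(k\log m/r^D)$.
- Fix all coordinates of $z$ except $z_j$. Then leg $j$ of each of the two paths lies on a fixed line, within the interval $[w_j,w_j+R]$. This interval is uniform among $J$ intervals with disjoint interiors, and $a_j^\emptyset$ increases by at most $1$ along the line. So $\mathbb E\,\Delta^\emptyset\le2D/J$.

*Conclusion.* Use (6) with $S=\{z\}$, then (8), then (9) for each of the $2^D$ corners. For either sign,
$$\mathbb E_z\,|g^z_\pm(z)-\bar g(z)|=O\Big(\frac1J+\frac{k\log m}{r^D}+\frac\Gamma{R^D}\Big).$$
By (4), the two left sides sum to at least $1-2\varepsilon_0$. Fix $J$ large enough that the terms $O(1/J)$ account for at most half of this. Then, for some $c'>0$ depending only on $d$ and $\varepsilon_0$,
$$k\log m\ge c'\rho^D\qquad\text{or}\qquad\Gamma\ge c'm^D.$$

The first alternative gives the desired bound in both parts. For the second, observe that $g^S(w)$ is the expected output of a $k$-query procedure: choose $s\in\{0,1\}$ uniformly, run the transformation at $(s,w)$, and return $2(2s-1)$ times the realized utility. Lemma 4.2(a) gives $\Gamma\le4k^2$, which proves (a). Under the hypothesis of (b), the output is at most $2(dm+B)$ in absolute value. Then Lemma 4.2(b) gives $\Gamma=O(k\log(mB))$, which proves (b). ∎

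**Remark.** The hard rules differ in how they break ties, which the BKS transformation tolerates on the continuum. Among randomized rules, part (a) does not depend on ties. Follow $\mathcal A^\pm_S$ with probability $1-\delta$, and otherwise allocate each item $j$ with probability $t_j/m$. The new rule has payments that make the truth the unique best bid. A transformation that tracks these rules within total variation distance $\varepsilon$ has error at most $\varepsilon+\delta$ on the rules $\mathcal A^\pm_S$, and the proof uses no other rules.

### 4.4 Binary values

The constant in Theorem 4.1 depends on $d$. A separate argument gives an exponential bound already for $m=1$.

**Proposition 4.3.** *Let $m=1$ and $0<\gamma\le\frac12$. Every $(k,\frac12-\gamma)$-transformation has $k^2\ge\frac\gamma8\binom d\ell$, where $\ell=\lfloor\gamma d/2\rfloor$.*

*Proof.* Start from the rule that gives type $t$ the bundle $t$. Let $S$ be a set of types with exactly $\ell$ ones. In the $+$ rule, each $z\in S$ gets all items instead. In the $-$ rule, each type $\mathbf1-z$ with $z\in S$ gets nothing instead. These rules are implemented by item prices $0$ and $1$ respectively.

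Put $F_\pm(S)=(u^S(\mathbf1)-u^S(\mathbf0))/d\in[0,1]$. Applying (1) at the exceptional type, and (2) on the remaining $\ell$ coordinates, gives
$$dF_+(\{z\})\ge(\tfrac12+\gamma)(d-\ell),\qquad dF_-(\{z\})\le(\tfrac12-\gamma)(d-\ell)+\ell.$$
So $F_+(\{z\})-F_-(\{z\})\ge\gamma$ for every $z$, while $F_+(\emptyset)=F_-(\emptyset)$. Summing over $z$ and using Lemma 4.2(a) gives $\gamma\binom d\ell\le8k^2$. ∎

## 5. A matching transformation

**Theorem 5.1.** *Fix $d\ge2$. For all $n,m\ge1$ and $0\le\varepsilon\le\frac12$, there is a $(k,\varepsilon)$-transformation with*
$$k=O\big(n\cdot\min\{m,\sqrt{nm/\varepsilon}\}^{\,d-1}\big).$$
*In every realization, each agent pays an amount between zero and her reported value for the bundle she receives.*

By (3), a few binary searches determine a potential at any given point to within an additive $d$. We compute exact potentials on small patches and use these estimates to align them. The patches still disagree by $O(d)$, and a small quadratic term absorbs the disagreement.

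### 5.1 Gluing local potentials

Assume $\varepsilon>0$, and set
$$\eta=\frac{\varepsilon}{2nm(1-\varepsilon)},\qquad h=\lceil\eta^{-1/2}\rceil.$$
Fix an agent and the other bids. Let $a(t)\in\{0,1\}^d$ be her bundle under $\mathcal A$ when she bids $t$.

An *anchor* is a point $v\in G\cap h\mathbb Z^d$, and its *patch* is $P_v=\{t\in G:\|t-v\|_\infty\le2dh\}$. Let $u_v$ be the pointwise smallest potential for $a$ on $P_v$ with $u_v(v)=I_a(0,v)$. It exists, and a shortest-path computation finds it, because (1) is a feasible system of difference constraints. Define
$$U(t)=\max_{v:\,t\in P_v}\big[u_v(t)-\eta|t-v|^2\big],\qquad W(t)=U(t)+\eta|t|^2,$$
where $|\cdot|$ is the Euclidean norm. Let $v(t)$ be the lexicographically first maximizer.

**Lemma 5.2.** *$W$ is a potential on all of $G$ for the map $t\mapsto a(t)+2\eta\,v(t)$.*

*Proof.* Let $u$ be a potential for $a$ on $G$ with $u(0)=0$. By (3), $u_v(v)-u(v)\in[-d,0]$. For $t\in P_v$, the axis path from $v$ to $t$ stays in $P_v$, so (3) applies to both $u$ and $u_v$ along it. Hence
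$$-2d\le u_v(t)-u(t)\le d\qquad\text{for }t\in P_v. \tag{10}$$

Fix $t,t'\in G$ and let $v=v(t)$. We claim that
$$U(t')\ge u_v(t)+a(t)\cdot(t'-t)-\eta|t'-v|^2. \tag{11}$$
If $t'\in P_v$, this holds because $u_v$ is a potential on $P_v$. Otherwise,
$$\eta|t'-v|^2\ge4d^2\eta h^2\ge3d+d\eta h^2.$$
Some anchor lies within $\ell_\infty$-distance $h$ of $t'$. Using this anchor, then (1) for $u$, and (10) at both ends, we get
$$U(t')\ge u(t')-2d-d\eta h^2\ge u_v(t)+a(t)\cdot(t'-t)-3d-d\eta h^2.$$
This proves (11).

Now subtract $U(t)=u_v(t)-\eta|t-v|^2$ from (11), and add $\eta(|t'|^2-|t|^2)$ to both sides. The result is $W(t')-W(t)\ge(a(t)+2\eta v)\cdot(t'-t)$. ∎

### 5.2 The transformation

**Mechanism 1.**

1. For each agent $i$, using the other agents' bids, compute $v_i=v(b_i)$ and
$$\tilde a_i=(1-\varepsilon)\,a(b_i)+\frac{\varepsilon v_i}{nm},\qquad p_i=b_i\cdot\tilde a_i-(1-\varepsilon)\big(W(b_i)-W(0)\big).$$
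2. With probability $1-\varepsilon$, return $\mathcal A(b)$. Otherwise choose an agent $i$ uniformly, give her each item $j$ with probability $(v_i)_j/m$, and give the others nothing.
3. Charge each agent $i$ the fraction $p_i/(b_i\cdot\tilde a_i)$ of her reported value for the bundle she receives. Charge zero if the denominator is zero.

*Proof of Theorem 5.1.* Agent $i$ has expected bundle $\tilde a_i=(1-\varepsilon)(a(b_i)+2\eta v_i)$. By Lemma 5.2, $(1-\varepsilon)(W-W(0))$ is a potential for it. Applying (1) in both directions between $0$ and $b_i$ gives $0\le p_i\le b_i\cdot\tilde a_i$. So the fraction in Step 3 lies in $[0,1]$, the expected payment is $p_i$, and the mechanism is truthful.

We now count the calls for one agent. Only $O(1)$ patches contain $b_i$ or $0$. On each line in direction $j$, the function $a_j$ is non-decreasing and $0/1$-valued, so it is described by one switching point in $\{0,\dots,m+1\}$. Thus $I_a(0,v)$ costs $d$ binary searches.

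The switching points of adjacent parallel lines differ by at most $2$. Indeed, suppose that $a_j(t)=1$ and $a_j(t')=0$, where $t'=t+2e_j\pm e_l$ and $l\ne j$. Then $(a(t')-a(t))\cdot(t'-t)\le-1$, contradicting (1).

So after one binary search per direction, each further line costs $O(1)$ calls. A patch meets $O(\min\{h,m\}^{d-1})$ axis-parallel lines. Since $h=\Theta(\sqrt{nm/\varepsilon})$, this term dominates the $O(\log m)$ cost of the binary searches and gives the stated bound.

When $\varepsilon=0$, read $a$ on all of $G$ in the same way, using $O(m^{d-1})$ calls. Then run Mechanism 1 with $W$ equal to the smallest potential satisfying $W(0)=0$. ∎

## 6. Extension to general type spaces

Now let $T\subset\mathbb R^d$ be any compact set. As in BKS, the rule may be randomized, and each call returns an independent sample. Rules and procedures are assumed measurable.

A *$k$-call implementation* makes at most $k$ adaptive calls and charges integrable payments. For every implementable rule, it must be truthful and have the same outcome distribution as the rule.

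**Theorem 6.1.** *For any number of agents with type space $T$, the following are equivalent.*

*(i) There is a $k$-call implementation for some finite $k$.*

*(ii) There is a $2$-call implementation.*

*(iii) $T$ lies on a line, or any two points of $T$ are joined by a path of finite length in $T$.*

The implication (iii)⇒(ii) combines known ideas: path integrals of the allocation [Krishna and Maenner 2001], and the sampling methods of Archer et al. and Segal. The new part is (i)⇒(iii). It says that, except on a line, these methods already reach every type space that can be handled.

*Proof.* Clearly (ii) implies (i).

**(iii)⇒(ii).** Fix an agent, the other bids, and a base type $t_0$. Suppose that a path $\gamma:[0,\ell]\to T$, parameterized by arc length, joins $t_0$ to her bid $b$.

Any potential $u$ is Lipschitz by (1). Also by (1), the function $s'\mapsto u(\gamma(s'))-a(\gamma(s))\cdot\gamma(s')$ is minimized at $s'=s$. So $(u\circ\gamma)'(s)=a(\gamma(s))\cdot\gamma'(s)$ for almost every $s$. Call the rule at $\gamma(s)$ for a uniform $s$, and let $x$ be the bundle returned. Then $\ell\,x\cdot\gamma'(s)$ is an unbiased estimate of $u(b)-u(t_0)$.

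If $T$ lies on a line, let $t_0$ be an endpoint of $T$ and let $\gamma$ be the segment from $t_0$ to $b$. Make the call at the last point of $T$ at or before $\gamma(s)$. The expectation of $x\cdot\gamma'(s)$ is non-decreasing in $s$, so its integral is again a potential.

Use the other call to determine the outcome, and charge each agent her reported value for it. Form the estimate for one uniformly chosen agent, and refund her $n$ times the estimate.

**(i)⇒(iii).** It suffices to consider one agent. Assume that $T$ does not lie on a line.

*Step 1: linearization.* For convex $\varphi\in C^2(\mathbb R^d)$ and small $\tau\ge0$, consider the rule that allocates each item $j$ independently with probability $\frac12+\tau\,\partial_j\varphi(t)$. It has the potential $\frac12\sum_jt_j+\tau\varphi(t)$, so it is implementable.

We may assume that exactly $k$ calls are made. Let $t^1,\dots,t^k$ be the types called on bid $x$, and encode the answers as $o^1,\dots,o^k\in\{-1,1\}^d$. Relative to the case $\tau=0$, the law of the run has density
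$$\prod_{l,j}\big(1+2\tau\,o^l_j\,\partial_j\varphi(t^l)\big).$$
Let $P$ be the payment and let $\mathbb E_0$ denote expectation at $\tau=0$. The expected utility of type $x$ is a polynomial in $\tau$, with linear coefficient
$$\Lambda_x(\varphi)=x\cdot\nabla\varphi(x)-2\,\mathbb E_0\Big[P\sum_l o^l\cdot\nabla\varphi(t^l)\Big].$$
This formula defines a linear functional on all of $C^2(\mathbb R^d)$. Since $P$ is integrable, $|\Lambda_x(\varphi)|\le K_x\max_T|\nabla\varphi|$ for some finite $K_x$.

Put $\Lambda_{xy}=\Lambda_y-\Lambda_x$. At $\tau=0$ the rule is constant, so (1) holds with equality. Differentiating (1) at $\tau=0$ gives
$$\nabla\varphi(x)\cdot(y-x)\le\Lambda_{xy}(\varphi)\le\nabla\varphi(y)\cdot(y-x)\qquad\text{for convex }\varphi. \tag{12}$$

*Step 2: the distribution $\Lambda_{xy}$ is supported on the segment $[x,y]$.* Let $\varphi$ be smooth, with compact support disjoint from the segment. Choose an ellipsoid $\{Q\le1\}$ that contains the segment and misses this support, where $Q$ is a strictly convex quadratic.

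The function $\psi=\max(Q-1,0)^3$ is convex and $C^2$, and its Hessian is positive definite outside the ellipsoid. So $N\psi+\varphi$ is convex for large $N$. Both $\psi$ and $N\psi+\varphi$ have zero gradient at $x$ and at $y$. By (12), $\Lambda_{xy}$ vanishes on both, and hence on $\varphi$.

*Step 3: $\Lambda_{xy}(\varphi)=\varphi(y)-\varphi(x)$ for smooth $\varphi$.* Given $x\ne y$ in $T$, pick $z\in T$ off their line. Since $\Lambda_{xy}=\Lambda_{xz}+\Lambda_{zy}$, the support of $\Lambda_{xy}$ lies in
$$[x,y]\cap\big([x,z]\cup[z,y]\big)=\{x,y\}.$$
The same holds for every pair of types.

A distribution of order at most one that is supported at a point is a linear combination of the value and the first derivatives at that point [Hörmander 1990, Theorem 2.3.4]. Since $\Lambda_{xy}$ vanishes on constants,
$$\Lambda_{xy}(\varphi)=\alpha\big(\varphi(y)-\varphi(x)\big)+v\cdot\nabla\varphi(x)+v'\cdot\nabla\varphi(y).$$
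The same vector $v$ occurs in $\Lambda_{xz}$, because $\Lambda_{zy}$ vanishes near $x$.

Take $\xi$ with $\xi\cdot(y-x)<0$. Let $\varphi$ be a smooth convex function that agrees with $t\mapsto\max\{\xi\cdot(t-\frac{x+y}2),0\}$ near $x$ and near $y$. Then (12) reads
$$\xi\cdot(y-x)\le\tfrac\alpha2\,\xi\cdot(y-x)+v\cdot\xi\le0.$$
Letting $\xi$ tend to any vector orthogonal to $y-x$ shows that $v$ is parallel to $y-x$. Likewise $v$ is parallel to $z-x$, so $v=0$. By symmetry $v'=0$. Taking $\varphi$ linear in (12) gives $\alpha=1$.

*Step 4: finding a path.* With $K=K_x+K_y$, we have shown that
$$|\varphi(y)-\varphi(x)|\le K\max_T|\nabla\varphi|\qquad\text{for all smooth }\varphi.$$
One could now invoke Smirnov's [1994] decomposition of vector measures into curves, but a direct argument is short.

Let $T_\delta$ be the open $\delta$-neighborhood of $T$. For $t\in T_\delta$, let $f(t)$ be the smaller of $K+1$ and the path distance from $x$ to $t$ within $T_\delta$. Set $f=0$ elsewhere. Then $f$ is $1$-Lipschitz on every open $\delta$-ball centered in $T$.

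Mollify $f$ at a radius $\delta'<\min\{\delta,\frac12\}$. The result is a smooth $\varphi$ with $|\nabla\varphi|\le1$ and $|\varphi-f|\le\delta'$ on $T$. So $f(y)\le K+2\delta'<K+1$.

Thus for every $\delta>0$, a path of length less than $K+1$ joins $x$ to $y$ in $T_\delta$. Parameterize these paths at constant speed and let $\delta\to0$. By the Arzelà–Ascoli theorem, a subsequence converges to a path of finite length in $T$. ∎

## 7. Application to communication complexity

The lower bounds so far treat the rule as a black box. Here the social choice function is fixed and known to everyone.

There are three players. Alice has integer per-unit values $x\in\{0,\dots,4L\}^2$ for two goods. An outcome $(j,h)\in\{0,\dots,L\}\times\{0,1\}$ specifies her two quantities and is worth $x_1j+x_2h$ to her. Bob and Charlie hold $y,z\in\{0,1\}^L$ and are indifferent among outcomes.

A *truthful-in-expectation protocol* for a function $f(x,y,z)$ is a randomized protocol that always outputs $f(x,y,z)$. Alice's payment is determined by the transcript and the public coins, and its expectation must make $f$ truthful. The cost of the protocol is the worst-case number of bits sent.

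**Theorem 7.1.** *There is an implementable $f$, computable with $O(\log L)$ bits, such that the cost $c$ of any truthful-in-expectation protocol for $f$ satisfies the following.*

*(a) With private coins and arbitrary payments, $c\ge L-2$.*

*(b) With public coins and payments of absolute value at most $B\ge1$, we have $c+\log_2B\ge0.16L-2$.*

Part (b) needs some bound on the payments. Without one, the public coins could guess $(y,z)$, and Alice could be charged $4^L$ times her price when the guess is right.

*Proof.* By default, $f$ maximizes the integer score $x_1j+x_2h-2j^2-2h$, breaking ties toward smaller $j$ and larger $h$. The quantities $j-1$ and $j$ tie at $x_1=4j-2$, and the two values of $h$ tie at $x_2=2$.

The table lists the exceptions to this default, where $1\le j\le L$. For later use, each row also names a partner type, which receives its default outcome.

| Condition | Exceptional type | Its outcome | Partner type | Partner's outcome |
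|---|---|---|---|---|
| always | $(0,1)$ | $(0,1)$ | $(1,1)$ | $(0,0)$ |
| always | $(4j-2,0)$ | $(j,0)$ | $(4j-2,1)$ | $(j-1,0)$ |
| $y_jz_j=0$ | $(4j-2,4)$ | $(j,1)$ | $(4j-2,3)$ | $(j-1,1)$ |
| $y_jz_j=1$ | $(4j,2)$ | $(j,0)$ | $(4j-1,2)$ | $(j,1)$ |

To compute $f$, Alice announces $x$, and Bob and Charlie send at most one bit each.

*The function is implementable.* Let $\beta_j=\prod_{i\le j}(1-y_iz_i)$, with $\beta_0=1$. Price the outcome $(j,h)$ at $2j^2+2h-h\beta_j$. Alice's utility is then the score plus a bonus $h\beta_j\in\{0,1\}$.

Scores are integers, so an outcome is optimal if it has the largest bonus among those of maximal score. The default has this property because $\beta_j$ is non-increasing. In each of the last three rows, the exceptional outcome has the same score and bonus as the default. In the first row, the exceptional outcome and the default both give utility $0$.

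*The prices are forced.* Fix $y$ and $z$. In any truthful protocol, Alice's expected payment is a function $\pi(j,h)$ of the outcome. In each row of the table, the two types receive different outcomes but have the same difference in value between these outcomes. So the difference in price equals this difference in value.

Put $\delta_j=\pi(j,1)-\pi(j,0)$. The first row gives $\delta_0=1$. If $y_jz_j=0$, the middle rows give $\delta_j=\delta_{j-1}$. Otherwise the last row gives $\delta_j=2$. Hence $\delta_L=2-\beta_L$.

*The lower bound.* Let $\Pi_1$ and $\Pi_0$ be the matrices, indexed by $(y,z)$, of the expected payments of types $(4L,4)$ and $(4L,0)$. These types always receive $(L,1)$ and $(L,0)$. Writing $E$ for the all-ones matrix, we get
$$2E-\Pi_1+\Pi_0=\big(\beta_L(y,z)\big)_{y,z}=\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\otimes L}.$$
This is the disjointness matrix. It has rank $2^L$ and trace norm $5^{L/2}$.

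With private coins and Alice's type fixed, the probability of each transcript is a matrix of rank at most one in $(y,z)$. So $2^L\le1+2^{c+1}$, which proves (a).

With all coins fixed, the transcripts partition the pairs $(y,z)$ into at most $2^c$ rectangles. The indicator matrix of a rectangle has trace norm at most $2^L$. Averaging over the coins gives $5^{L/2}\le2^L(2+2^{c+1}B)$. Since $\log_2(\sqrt5/2)>0.16$, this proves (b). ∎

## 8. Open questions

**The remaining gaps.** Is the factor $\log m$ in Theorem 4.1(a) a real saving, or an artifact of the proof? For unbounded payments we have nearly matching bounds only when $\varepsilon$ is constant or zero. Very large payments might reduce the number of calls when $\varepsilon$ is small and positive.

**Randomized rules with error.** Theorem 5.1 treats deterministic rules, and Theorem 6.1 allows no error. How many calls does a randomized rule on the grid require at error $\varepsilon$?

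**Unknown feasibility constraints.** Mechanism 1 sometimes gives an agent a bundle that the rule never proposed. Can the same bounds be attained using only outcomes returned by the rule?

## Appendix: proof of Lemma 4.2

We may assume $k\ge1$. Split the elements into two classes according to the sign of $F(\{z\})-F(\emptyset)$, and fix one class $Z'$. Let $S_\lambda$ contain each element of $Z'$ independently with probability $\lambda$, and put $f(\lambda)=\mathbb E\,F(S_\lambda)$. Then $f$ is a polynomial of degree at most $k$, it satisfies $|f|\le1$ on $[0,1]$, and
$$|f'(0)|=\sum_{z\in Z'}|F(\{z\})-F(\emptyset)|.$$

Markov's inequality states that a real polynomial of degree at most $j$ that is bounded by $M$ on $[0,\ell]$ has derivative bounded by $2j^2M/\ell$ there. So $|f'(0)|\le2k^2$, and adding the two classes proves (a).

For (b), fix the random seed and remove from the decision tree all repeated queries and all queries outside $Z'$. A leaf reached by $i$ positive and $i'$ negative answers has weight $\lambda^i(1-\lambda)^{i'}$. For complex $\lambda$, the absolute values of these weights sum to at most $(|\lambda|+|1-\lambda|)^k$. Hence $|f(\lambda)|\le He^{2k|\lambda|}$.

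Cauchy's estimate on the circle of radius $i/(2k)$ now bounds the coefficient of $\lambda^i$ in $f$ by $H(2ek/i)^i$.

Let $j=\lceil\log_2H\rceil$ and $\ell=j/(4ek)$. If $\ell>1$, then $k<j$ and (b) follows from (a). Otherwise, on $[0,\ell]$ the terms of degree greater than $j$ contribute at most $H\sum_{i>j}2^{-i}\le1$. So the truncation of $f$ to degree $j$ is bounded by $2$ on this interval. Markov's inequality gives $|f'(0)|\le4j^2/\ell=16ejk$. Adding the two classes gives $\operatorname{Inf}(F)\le32ejk<90jk$. ∎
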